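\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sca}[2]{\langle#1|#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Variance Reduction for CDF Estimators of the Sliced-Wasserstein Distance Using Random Intervals}
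\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Sliced Wasserstein (SW) distance can be estimated without sorting, by evaluating cumulative distribution functions (CDFs) at random pairs of points. Vauthier, M\'erigot and Korba, who introduced these estimators, proved that favoring nearby pairs lowers the variance when the two measures lie in a ball of radius $R$ and satisfy $\W_\infty<2Re^{-1/2}$. We give a short, self-contained proof of this theorem. The integrand is the probability that a random interval covers the sampled pair, so its square is the probability that two independent intervals do. One elementary integral then gives the variance exactly, and the theorem can be read off the formula. The same argument weakens the hypothesis to $\W_\infty<2R$ and gives a larger range for the sampling parameter, which is sharp in dimension one.
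\end{abstract}

\section{Introduction}

The Sliced Wasserstein distance \citep{rabin,bonneel} compares two probability measures on $\R^d$ by averaging the transport costs between their projections on lines. For point clouds, each of these costs is normally obtained by a sort, which is inconvenient when the points are spread over several machines.

\citet{vmk} avoid the sort by writing the one-dimensional cost as an integral of CDFs and sampling that integral. For the distance of order two, the domain is a triangle, and the integrand is concentrated near the diagonal when the measures are close. They therefore sample with density proportional to $(v-u)^{k-1}$, where $k\in(0,1]$ and $k=1$ is uniform sampling. Their main guarantee (Proposition A.5, with its general form Lemma A.2) says that, for measures in $B(0,R)$ with $\W_\infty<2Re^{-1/2}$, the variance is nondecreasing in $k$ on an interval $[k_0,1]$, where $k_0<1$ depends only on $R$ and $\W_\infty$. Their proof, the only one we know of, reduces the second moment to an integral of a monotone function of the gap $v-u$. It then differentiates under the integral, integrates by parts against the distributional derivative of this function, and studies the sign of an antiderivative.

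Several earlier ideas are relevant here. The CDF formulas for one-dimensional transport go back to \citet{dallaglio} and \citet{vallender}; see \citet{bobkov}, \citet{abdellatif} and \citet[Proposition 2.45]{peyre} for modern accounts. Computing moments of the size of a random set from coverage probabilities is the method of \citet{robbins}. Closest to our computation, \citet[Proposition 2.4]{resin} write the Cram\'er distance $\int(F-G)^2$ as an integral over two quantile levels. In our language, their formula is the mean overlap of two independent intervals, and it concerns the diagonal $u=v$ of the triangle.

In this work, we use two independent intervals on the whole triangle. This evaluates the second moment of the estimator, and the variance theorem reduces to the monotonicity in $a=1-k$ of
\[
    \frac{D^{a}}{(1-a^2)(1-a^2/4)}
\]
for a fixed number $D\in(0,1)$. Near $a=0$ the numerator decreases at first order, while the denominator changes only at second order. No integration by parts or distributional derivative is needed, and no result of optimal transport is assumed. For completeness, we also prove the two CDF formulas that \citet{vmk} quote as Theorems 3.1 and 3.2, the unbiasedness of their estimators, and their interpretation of the smoothed estimators.

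Section~\ref{sec:background} fixes notation and recalls the one-dimensional facts, with proofs. Section~\ref{sec:estimators} contains the variance theorem, and Section~\ref{sec:applications} draws consequences for the choice of $k$. Appendix~\ref{app} compares the constants with the earlier ones and treats smoothing.

\section{Background}\label{sec:background}

\paragraph{Notations} We write $\cP(\R^d)$ for the Borel probability measures on $\R^d$, $\cP_p(\R^d)$ for those with a finite moment of order $p$, and $B(0,R)$ for the closed ball. For $x,y\in\R$, we let $J(x,y):=[\min(x,y),\max(x,y))$. If $J$ is a bounded interval of length $|J|$ and $a\ge0$, then
\begin{equation}\label{eq:triangle}
    \iint_{u\le v,\; u,v\in J}(v-u)^a\dd u\dd v=\int_0^{|J|}t^a(|J|-t)\dd t=\frac{|J|^{2+a}}{(1+a)(2+a)}.
\end{equation}
Whenever we exchange integrals or expectations, the integrand is nonnegative.

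\paragraph{Wasserstein distance} A coupling of $\mu$ and $\nu$ is a random pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. The quantities $\W_p^p(\mu,\nu)$ and $\W_\infty(\mu,\nu)$ are the infima, over couplings, of $\E|X-Y|^p$ and of $\operatorname{ess\,sup}|X-Y|$ respectively.

\paragraph{1D Wasserstein distance} A measure $\alpha\in\cP(\R)$ has CDF $F_\alpha(u):=\alpha((-\infty,u])$. Its quantile function is characterized on $(0,1)$ by $F_\alpha^{-1}(s)\le u\iff s\le F_\alpha(u)$. For $S$ uniform on $(0,1)$, the pair $(F_\alpha^{-1}(S),F_\beta^{-1}(S))$ is therefore a coupling of $\alpha$ and $\beta$, called the quantile coupling. For $u\le v$, set
\[
    \Delta_{\alpha,\beta}(u,v):=(F_\alpha(u)-F_\beta(v))^++(F_\beta(u)-F_\alpha(v))^+ ,
\]
so that $\Delta_{\alpha,\beta}(u,u)=|F_\alpha(u)-F_\beta(u)|$. The next two statements and their proofs are classical: the first is a form of the Fr\'echet--Hoeffding bound, and the second follows \citet{dallaglio}.

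\begin{lemma}\label{lem:cover}
For every coupling $(X,Y)$ of $\alpha,\beta\in\cP(\R)$ and all $u\le v$,
\[
    \bP\big(u,v\in J(X,Y)\big)\ge\Delta_{\alpha,\beta}(u,v),
\]
with equality for the quantile coupling.
\end{lemma}

\begin{proof}
The event is the disjoint union of $\{X\le u\}\setminus\{Y\le v\}$ and $\{Y\le u\}\setminus\{X\le v\}$. The first set has probability at least $(F_\alpha(u)-F_\beta(v))^+$. For the quantile coupling it is $\{F_\beta(v)<S\le F_\alpha(u)\}$, so equality holds. The second set is symmetric.
\end{proof}

\begin{theorem}\label{th:cdf}
For $\alpha,\beta$ in $\cP_1(\R)$ and in $\cP_2(\R)$ respectively,
\begin{equation}\label{eq:cdf}
    \W_1(\alpha,\beta)=\int_\R\Delta_{\alpha,\beta}(u,u)\dd u,\qquad
    \W_2^2(\alpha,\beta)=2\iint_{u\le v}\Delta_{\alpha,\beta}(u,v)\dd u\dd v.
\end{equation}
\end{theorem}

\begin{proof}
Take any coupling and let $J=J(X,Y)$. Then $\E|X-Y|=\int\bP(u\in J)\dd u$, and \eqref{eq:triangle} with $a=0$ gives $\E|X-Y|^2=2\iint_{u\le v}\bP(u,v\in J)\dd u\dd v$. Lemma~\ref{lem:cover} minimizes both integrands at all points simultaneously.
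\end{proof}

\paragraph{Sliced Wasserstein distance} For $\theta\in\bS^{d-1}$, let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\sca{x}{\theta}$. With $\mathrm{d}\theta$ the uniform probability on the sphere, $\SW_p^p(\mu,\nu):=\int\W_p^p(\mu_\theta,\nu_\theta)\dd\theta$.

\section{The variance of the CDF estimators}\label{sec:estimators}

\paragraph{The estimators} Let $\mu,\nu\in\cP(\R^d)$ have compact support. Choose bounded measurable functions $\theta\mapsto m_\theta^\pm$ such that $[m_\theta^-,m_\theta^+]$ contains the supports of $\mu_\theta$ and $\nu_\theta$. One may take the smallest such interval, or $[-R,R]$ if both measures lie in $B(0,R)$. Put $r_\theta:=m_\theta^+-m_\theta^-$ and, on the triangle $T:=\{0\le u\le v\le1\}$,
\[
    g_\theta(u,v):=\Delta_{\mu_\theta,\nu_\theta}(\tilde u,\tilde v),\qquad
    \tilde u:=m_\theta^-+r_\theta u,\quad \tilde v:=m_\theta^-+r_\theta v.
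\]

\begin{definition}[\citealp{vmk}]
Let $L\ge1$, and let $\eta\in\cP(T)$ have a positive density $f$. The CDF estimators are
\[
    \widehat{\SW}_{1,L}:=\frac1L\sum_{l=1}^L r_{\theta_l}\,g_{\theta_l}(U_l,U_l),\qquad
    \widehat{\SW}^2_{2,L,\eta}:=\frac1L\sum_{l=1}^L\frac{2r_{\theta_l}^2\,g_{\theta_l}(U_l,V_l)}{f(U_l,V_l)}.
\]
Here $\theta_l$ is uniform on the sphere, $U_l$ is uniform on $[0,1]$ in the first sum, $(U_l,V_l)\sim\eta$ in the second, and all these draws are independent.
\end{definition}

Their means are $\int r_\theta\int_0^1g_\theta(u,u)\dd u\dd\theta$ and $\int2r_\theta^2\iint_Tg_\theta\dd u\dd v\dd\theta$. The function $\Delta_{\mu_\theta,\nu_\theta}$ vanishes unless both arguments lie in $[m_\theta^-,m_\theta^+]$. After rescaling, Theorem~\ref{th:cdf} thus identifies the means as $\SW_1(\mu,\nu)$ and $\SW_2^2(\mu,\nu)$, so both estimators are unbiased.

\paragraph{An exact formula} For $k\in(0,1]$, let $\eta_k$ have density $f_k(u,v):=k(k+1)(v-u)^{k-1}$ on $T$, and write $\cV(k):=\Var(\widehat{\SW}^2_{2,L,\eta_k})$. Let $\theta$ be uniform on the sphere and let $S,S'$ be uniform on $(0,1)$, all three independent. Define the random interval
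\[
    I:=\big\{u\in[0,1] : \tilde u\in J\big(F_{\mu_\theta}^{-1}(S),F_{\nu_\theta}^{-1}(S)\big)\big\},
\]
and define $I'$ likewise, with the same $\theta$ and with $S'$ in place of $S$. Their overlap is $D:=|I\cap I'|\in[0,1]$.

\begin{proposition}\label{prop:variance}
Let $k\in(0,1]$ and $a:=1-k$. Then
\begin{equation}\label{eq:variance}
    L\,\cV(k)+\SW_2^4(\mu,\nu)=c(a)\,\E\big[r_\theta^4D^{2+a}\big],\qquad c(a):=\frac{1}{(1-a^2)(1-a^2/4)}.
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:cover} and the independence of $S$ and $S'$ give
\begin{equation}\label{eq:cover}
    g_\theta(u,v)=\bP(u,v\in I\mid\theta),\qquad g_\theta(u,v)^2=\bP(u,v\in I\cap I'\mid\theta).
\end{equation}
By unbiasedness, the left side of \eqref{eq:variance} is the second moment of one summand of the estimator, namely
\[
    \E\bigg[4r_\theta^4\iint_T\frac{g_\theta^2}{f_k}\dd u\dd v\bigg]
    =\frac{4}{(1-a)(2-a)}\,\E\bigg[r_\theta^4\iint_{u\le v,\; u,v\in I\cap I'}(v-u)^a\dd u\dd v\bigg].
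\]
Since $I\cap I'$ is an interval, the last double integral is $D^{2+a}/((1+a)(2+a))$ by \eqref{eq:triangle}.
\end{proof}

\paragraph{Variance reduction via importance sampling} The logarithmic derivative of $c$ is
\[
    \psi(a):=\frac{2a}{1-a^2}+\frac{2a}{4-a^2},
\]
which increases continuously from $0$ to $+\infty$ on $[0,1)$. For $h\in(0,1)$ we may therefore define $k_0(h)\in(0,1)$ by $\psi(1-k_0(h))=\ln(1/h)$.

\begin{theorem}\label{th:main}
Let $L\ge1$ and $h\in(0,1)$. Suppose that one of the following holds:
\begin{enumerate}
    \item[(i)] $g_\theta(u,v)=0$ for every $\theta$ and every $(u,v)\in T$ with $v-u>h$;
    \item[(ii)] $\mu,\nu$ are supported in $B(0,R)$ with $R>0$, $m_\theta^\pm=\pm R$, and $\W_\infty(\mu,\nu)\le2Rh$.
\end{enumerate}
Then $k\mapsto\Var(\widehat{\SW}^2_{2,L,\eta_k})$ is nondecreasing on $[k_0(h),1]$.
\end{theorem}

\begin{proof}
Assume (i). By \eqref{eq:cover}, almost surely $I$ contains no two rationals more than $h$ apart, so $D\le|I|\le h$. For a fixed value $D\in(0,h]$ and $0\le a\le1-k_0(h)$,
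\[
    \frac{\mathrm{d}}{\mathrm{d}a}\ln\big(c(a)D^{2+a}\big)=\psi(a)+\ln D\le\ln(1/h)+\ln h=0.
\]
Hence $c(a)r_\theta^4D^{2+a}$ is almost surely nonincreasing on this range of $a$, the case $D=0$ being trivial. The same is true of its expectation, and \eqref{eq:variance} gives the claim.

Assume (ii), and let $v-u>h$. Then $\tilde v-\tilde u>\W_\infty(\mu,\nu)$, so some coupling of $\mu$ and $\nu$ has $|X-Y|<\tilde v-\tilde u$ almost surely. The interval $J(\sca{X}{\theta},\sca{Y}{\theta})$ is then too short to contain both $\tilde u$ and $\tilde v$. Lemma~\ref{lem:cover} gives $g_\theta(u,v)=0$, so (i) holds.
\end{proof}

\begin{remark}
For $h<e^{-1/2}$, case (i) is Lemma A.2 of \citet{vmk}, with the arbitrary bounds $m_\theta^\pm$ of their Remark A.3. Case (ii) with $h=\W_\infty(\mu,\nu)/(2R)$ gives their Proposition A.5, now for all $\W_\infty(\mu,\nu)<2R$. If $\W_\infty(\mu,\nu)=0$, any $h\in(0,1)$ can be used. Appendix~\ref{app:sharp} shows that $[k_0(h),1]$ strictly contains the interval obtained in their proof.
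\end{remark}

\section{Practical Applications}\label{sec:applications}

\paragraph{Tuning the sampling parameter} As $\psi$ is increasing, $a\mapsto c(a)D^{2+a}$ is log-convex for each $D>0$. By \eqref{eq:variance}, $\cV$ is therefore convex on $(0,1]$, with no closeness assumption on the measures. If $\SW_2(\mu,\nu)>0$, then $r_\theta D>0$ with positive probability, and the right side of \eqref{eq:variance} is at least $c(a)\E[r_\theta^4D^3]$. Thus $\cV(k)\to\infty$ as $k\to0$. This agrees with the experiment in \citet[Appendix A.1]{vmk}, where the dispersion first falls and then rises as $k$ is lowered.

\paragraph{An explicit gain} Under the hypotheses of Theorem~\ref{th:main} with $h\le1/e$, the choice $k=1/\ln(1/h)$ gives
\[
    \cV(k)\le q\,\cV(1),\qquad q:=e\,h\ln(1/h)\le1.
\]
Indeed, $D^a\le h^{1-k}=eh$, and $c(a)\le1/k$ because $(1+a)(1-a^2/4)\ge1$ on $[0,1]$. By \eqref{eq:variance}, $L\cV(k)+\SW_2^4\le q\,(L\cV(1)+\SW_2^4)$, and the bound follows from $q\le1$. For example, when $h=0.01$, taking $k\approx0.22$ divides the variance of uniform sampling by more than $7$.

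\section{Conclusion}

The dependence of the variance on the sampling parameter is governed by the overlap of two independent quantile intervals. This observation proves the variance theorem of \citet{vmk} in a few lines and removes its threshold $e^{-1/2}$.

\paragraph{Limitations} The simplification concerns the variance theorem and, to a lesser degree, the smoothing identity. We claim no novelty for Section~\ref{sec:background}, and we do not revisit the privacy analysis of \citet{vmk}. Our sharpness example is one-dimensional.

\paragraph{Future work} Averaging over directions may allow a smaller $k_0$ in a fixed dimension $d\ge2$. By \eqref{eq:variance}, deciding this is a question about the joint law of $r_\theta$ and $D$.

\appendix

\section{Supplementary results}\label{app}

\subsection{Importance sampling: the constants}\label{app:sharp}

\begin{remark}[Comparison]
For $h<e^{-1/2}$, the proof in \citet{vmk} gives monotonicity on $[k,1]$, where $k$ solves
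\[
    \ln(1/h)=\frac1k+\frac1{k+1}-\frac1{2-k}=\psi(1-k)+\frac1{3-k}.
\]
The last term is positive, so $k>k_0(h)$. It equals $1/2$ at $k=1$, which accounts for the threshold $e^{-1/2}$.
\end{remark}

\begin{remark}[Sharpness]
Let $d=1$ and $m_\theta^\pm=\pm R$, and take $\mu=\delta_{-hR}$ and $\nu=\delta_{hR}$. Then $\W_\infty(\mu,\nu)=2Rh$ and $D=h$, so the right side of \eqref{eq:variance} has logarithmic derivative exactly $\psi(a)+\ln h$. For $h<1$, the variance is thus strictly decreasing on $(0,k_0(h)]$, and the interval in Theorem~\ref{th:main} cannot be enlarged. For $h=1$, it is strictly decreasing on all of $(0,1]$, and the assumption $\W_\infty<2R$ cannot be dropped.
\end{remark}

\subsection{The smoothed estimators}

Let $\sigma(t):=1/(1+e^{-t})$ and $\veps>0$. To obtain differentiable estimators, \citet{vmk} replace each CDF $F_\alpha$ by
\[
    F^{(\veps)}_\alpha(u):=\int\sigma\big((u+\sqrt\veps-x)/\veps\big)\dd\alpha(x).
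\]
For $p\in\{1,2\}$, define $\SW_{p,\veps}^p(\mu,\nu)$ by making this replacement in the corresponding integral of \eqref{eq:cdf}, with $(\alpha,\beta)=(\mu_\theta,\nu_\theta)$, and averaging over $\theta$.

The statement below is their Proposition A.6. It rests on the fact that the logistic law is a Gaussian scale mixture \citep{andrews}, which they verify with characteristic functions. We work directly with densities, so that the Fourier transform of the logistic law is not needed. Equation \eqref{eq:pg}, which we rederive, is a case of the P\'olya--Gamma identity of \citet[Theorem 1]{polson}.

\begin{proposition}
There is a radial $\rho\in\cP(\R^d)$ such that, for all $\veps>0$, $p\in\{1,2\}$ and $\mu,\nu\in\cP_p(\R^d)$,
\[
    \SW_{p,\veps}(\mu,\nu)=\SW_p(\mu*\rho_\veps,\nu*\rho_\veps),
\]
where $\rho_\veps$ is the image of $\rho$ under $x\mapsto\veps x$.
\end{proposition}

\begin{proof}
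Let $j$ range over the odd integers of both signs, and let the $E_j$ be independent exponential variables of mean one. The sum $\Lambda:=\sum_jE_j/(\pi j)^2$ has finite mean, so $0<\Lambda<\infty$ almost surely. Euler's product $\cosh(t/2)=\prod_{j>0}(1+t^2/(\pi j)^2)$ gives
\begin{equation}\label{eq:pg}
    \E\big[e^{-\Lambda t^2}\big]=\prod_j\Big(1+\frac{t^2}{(\pi j)^2}\Big)^{-1}=\frac{1}{\cosh^2(t/2)}=4\sigma'(t).
\end{equation}
Let $\rho$ have the radial density $x\mapsto\frac14\E[(\Lambda/\pi)^{(d-1)/2}e^{-\Lambda|x|^2}]$. Its integral over any hyperplane $\{\sca{x}{\theta}=t\}$ is $\frac14\E[e^{-\Lambda t^2}]=\sigma'(t)$. Hence $\rho$ is a probability measure whose projections all have CDF $\sigma$, and in particular its moments are finite. It follows that $F^{(\veps)}_{\mu_\theta}(u)=F_{(\mu*\rho_\veps)_\theta}(u+\sqrt\veps)$, and likewise for $\nu$. The integrals in \eqref{eq:cdf} are unchanged by a common translation of the two CDFs, so Theorem~\ref{th:cdf} gives the result.
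\end{proof}

\end{document}
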